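\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\law}{\operatorname{law}}
\newcommand{\mmse}{\operatorname{mmse}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}

\begin{document}
\title{Side Information of Quadratic Size for Gaussian Signals:\\ Optimality of Quantized Kalman Filters\\ and the Exact Two-Batch Error}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When linear measurements arrive in batches, past batches enter the current recovery problem as \emph{side information} (SI). For a signal of length $N$, approximate message passing with SI (AMP-SI) keeps $N$ numbers, whereas the Kalman filter keeps order $N^2$. We study SI of $RN^2$ nats for Gauss--Markov signals in Gaussian noise, as $N\to\infty$ and with unrestricted computation. First, take any fixed number of batches, with independent matrices of bounded norm and nonzero noise after the first batch. We show that every finite-memory algorithm is matched, using $O(N\log^2N)$ more nats, by a Kalman filter whose covariance matrix is quantized. Second, for two batches with i.i.d.\ Gaussian matrices, we find the optimal mean squared error at every $R>0$. It is given by a state evolution equation built from the Harish-Chandra--Itzykson--Zuber integral. Third, when the first of the two batches is noiseless and underdetermined, we make the formula explicit and show that an estimate together with a single subspace is optimal SI. The key step is a general fact: any mixture of centered Gaussians with bounded covariances becomes nearly Gaussian after conditioning on a few of its own samples.
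\end{abstract}

\section{Introduction}

Channel tracking, streaming regression and distributed estimation all produce data in batches that may be too large to keep or to transmit. A standard model for batch $b=1,\dots,B$ is
\begin{equation}
y^b=A_bx^b+z^b, \label{eq:model}
\end{equation}
with an unknown signal $x^b\in\R^N$, a measurement matrix $A_b\in\R^{M_b\times N}$, and noise $z^b$. Successive signals are correlated, or even equal. Whatever is remembered from one batch therefore serves as \emph{side information} (SI) for the next.

\subsection{AMP with Side Information}

Ma, Zhou, Rush, Baron and Needell~\cite{Ma} brought SI into approximate message passing (AMP)~\cite{DMM} by conditioning the denoiser on it. The mean squared error (MSE) of their algorithm, AMP-SI, follows a state evolution (SE)~\cite{Ma,LRB} whose fixed points satisfy
\begin{equation}
\lambda^2=\sigma^2+\frac1\delta\,\E\,\mathrm{Var}\big(X\,\big|\,X+\lambda U,\widetilde X\big). \label{eq:SE0}
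\end{equation}
Here $\sigma^2$ is the noise variance, $\delta$ is the number of measurements per unknown, $(X,\widetilde X)$ is an entry of the signal with its SI, and $U\sim\cN(0,1)$. When there are several batches, the last input to the denoiser, called the pseudo-data, is handed on as SI.

Ma et al.\ support the Bayes optimality of AMP-SI by an argument for one batch with Gaussian SI, and they view their experiments on several batches as further evidence. With several batches, however, the SI is chosen by the algorithm. Optimality then depends on what is handed on as well as on how it is used. We ask: \emph{what is the best SI of a given size, and what error does it give?}

\subsection{The Size of Side Information}

We study this question for the drift case of the birth-death-drift (BDD) model of~\cite{Ma}, in which the signal is a Gauss--Markov process. This case includes Bayesian linear regression with a fixed Gaussian signal.

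Two choices of SI are classical. AMP-SI keeps one vector. The Kalman filter keeps a vector and an $N\times N$ covariance matrix, and its MSE is in general smaller by a constant, because it knows in which directions the previous estimate is reliable. Between the two lies the regime of $RN^2$ nats, and there the options are many. One can store some of the measurements, a coarse copy of the matrix, or a low-rank sketch. One can also describe an arbitrary nonconvex set of plausible signals. A sharp lower bound has to account for all of these.

\subsection{Contributions and Organization}

All of our results are asymptotic in $N$, and none restricts computation.

In Section~\ref{sec:filters} we prove that a mixture of centered Gaussians with bounded covariances is close to a single Gaussian once a few of its samples are revealed (Theorem~\ref{thm:gauss}). We deduce that nonlinear SI gives no advantage (Theorem~\ref{thm:kalman}). For Gauss--Markov signals, a fixed number of batches, independent matrices of bounded norm and nonzero noise after the first batch, Kalman filters with a quantized covariance are optimal at every memory size, up to $O(N\log^2N)$ nats.

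In Section~\ref{sec:two} we find the exact trade-off between $R$ and the MSE for two batches with i.i.d.\ Gaussian matrices (Theorem~\ref{thm:exact}). The optimal error tends to that of AMP-SI as $R\downarrow0$. Outside degenerate cases it is strictly smaller for every $R>0$.

In Section~\ref{sec:noiseless} we solve the resulting variational problem when the first batch is noiseless and underdetermined (Theorem~\ref{thm:sub}). Section~\ref{sec:future} describes what remains open, and the appendix proves the lemmas.

\section{Filters with Finite Side Information}\label{sec:filters}

\subsection{Prior Work}

Manoel et al.~\cite{MKTZ} analyze mini-batch AMP and characterize the best procedure among those that retain only coordinate marginals. Dobriban and Sheng~\cite{DS} compute the exact risk of weighted averages of local ridge estimators. These are sharp results for prescribed summaries of $O(N)$ numbers. Sequential rate-distortion theory~\cite{TSM} also treats quantized filters, but there the system matrices are known at both ends. In our problem the matrices use almost all of the memory.

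For arbitrary summaries, the known bounds give orders of magnitude. Examples include the communication bounds of Zhang et al.~\cite{ZDJW} and the quadratic memory bounds of Sharan et al.~\cite{SSV}, Dagan et al.~\cite{DKS} and Jenkinson Alvarez~\cite{JA}. A recent series of preprints~\cite{OA1,OA2} shows that a learner with $RN^2$ bits needs $\Omega_R(N\log(1/\epsilon))$ noiseless Gaussian measurements to reach error $\epsilon$. That result concerns long streams and vanishing error, so it neither implies nor follows from ours. To our knowledge, the exact error at quadratic memory was not known in any of these models.

Our proofs borrow several ideas. The number of samples in Theorem~\ref{thm:gauss} is chosen by the conditioning argument of Montanari~\cite{Mon} and Raghavendra and Tan~\cite{RT}. Rotating two copies to force Gaussianity goes back to Kac and Bernstein, and is central in Geng and Nair~\cite{GN}; see Eldan and Mikulincer~\cite{EM} for stability results. Posterior samples are used for memory bounds in~\cite{OA2}. Section~\ref{sec:noiseless} uses a loop equation of the kind introduced by Br\'ezin and Gross~\cite{BG}.

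\subsection{Our Approach: Quantized Kalman Filters}

We write $\|\cdot\|$ for the Euclidean or operator norm and $W_1,W_2$ for Wasserstein distances. The parameters $B$, $\rho\in[0,1]$ and $\sigma_b$ are fixed as $N\to\infty$. We assume the following.

\smallskip\noindent
\textbf{(A1)} $x^1\sim\cN(0,I)$ and $x^{b+1}=\rho x^b+\sqrt{1-\rho^2}\,w^b$, with $w^b\sim\cN(0,I)$.\\
\textbf{(A2)} $z^b\sim\cN(0,\sigma_b^2I)$, where $\sigma_1\ge0$ and $\sigma_b>0$ for $b\ge2$.\\
\textbf{(A3)} $\E\|A_b\|^4=O(1)$, and $x^1$ and all the $w^b,z^b,A_b$ are independent.
\smallskip

\textbf{Filters.} A \emph{filter} starts from a constant $S_0$. In batch $b$ it sees $(S_{b-1},A_b,y^b)$ and fresh randomness. It outputs an estimate $\widehat x^b\in\R^N$ and new SI $S_b$, by arbitrary measurable rules. The \emph{size} of $S_b$, in nats, is the logarithm of its number of possible values and is assumed finite. The MSE in batch $b$ is $\E\|\widehat x^b-x^b\|^2/N$.

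\textbf{Rounding.} Fix a $(1/N)$-net of the ball of radius $N$ in $\R^N$ that contains $0$ and has $e^{O(N\log N)}$ points. Let $[u]$ be the net point nearest to $u$. Then
\begin{equation}
\|[u]-u\|\le N^{-1}+\|u\|\mathbf 1\{\|u\|>N\}, \label{eq:round}
\end{equation}
so $\E\|[u]-u\|^2=o(N)$ whenever $\|u\|^2/N$ is uniformly integrable.

\textbf{Quantized Kalman filters.} Such a filter stores $S_b=(T_b,\widetilde x^b)$. The finite label $T_b$ is computed from $(T_{b-1},A_b)$ and fresh randomness, without looking at the measurements. Starting from $C_0=I$ and $\widetilde x^0=0$, set
\begin{align}
K_b&=C_{b-1}A_b^T(A_bC_{b-1}A_b^T+\sigma_b^2I)^{-1}, & \Gamma_b&=(I-K_bA_b)C_{b-1},\label{eq:K}\\
\Sigma_b&=\rho^2\Gamma_b+(1-\rho^2)I, & C_b&=\E[\Sigma_b\,|\,T_b],\label{eq:C}\\
\widehat x^b&=\widetilde x^{b-1}+K_b(y^b-A_b\widetilde x^{b-1}), & \widetilde x^b&=[\rho\widehat x^b].\nonumber
\end{align}
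If $\sigma_1=0$, the first inverse is a pseudo-inverse. Apart from rounding, the only change from the Kalman filter is that $\Sigma_b$ is replaced by the centroid $C_b$ of its quantization cell. The matrices $\Gamma_b,\Sigma_b,C_b$ all lie between $0$ and $I$.

\begin{lemma}\label{lem:err}
Under (A1)--(A3), the MSE of a quantized Kalman filter in batch $b$ is $\E\tr\Gamma_b/N+o(1)$.
\end{lemma}

\subsection{Optimality Theory}

\subsubsection{Gaussian Approximation}

Given all past data, the signal is Gaussian. Given only a summary, it is a mixture of Gaussians, which can be far from Gaussian. Our first theorem repairs this at a negligible cost in memory. It makes no structural assumption on the mixture.

\begin{theorem}\label{thm:gauss}
There is a universal sequence $\epsilon_N\to0$ with the following property. Let $\Theta$ be a random element. Let a finite-valued $S$ and an $N\times N$ matrix $0\preceq\Sigma\preceq I$ be functions of $\Theta$. Given $\Theta$, let $u,u^1,u^2,\dots$ be i.i.d.\ $\cN(0,\Sigma)$. Then for some deterministic $k\le1+\log N$, the variable $T=(S,[u^1],\dots,[u^k])$ satisfies
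\[
\E\,W_2^2\Big(\law(u\,|\,T),\ \cN\big(0,\E[\Sigma\,|\,T]\big)\Big)\le\epsilon_NN.
\]
\end{theorem}

\begin{proof}
Fix an integer $J\ge1$ and put $\eta=J^{-1/2}$ and $\tau=J^{-1/6}$. Every $o(1)$ in this proof depends only on $J$ and $N$. For a random vector write $\nn{Z}^2=\E\|Z\|^2/N$, and use the Frobenius norm in the same way for a random matrix. Let $\mmse(Z|Y)=\nn{Z-\E[Z|Y]}^2$.

\textbf{Step 1: one more sample changes little.} Let $v=u+\tau g$, with an independent $g\sim\cN(0,I)$. Put $Y_k=(S,[u^1],\dots,[u^k])$ and $\varphi_k=\E[g\,|\,v,Y_k]$. The sequence $\varphi_k$ is a martingale with $\nn{\varphi_k}\le1$. Hence some $k<J$ satisfies
\begin{equation}
\nn{\varphi_{k+1}-\varphi_k}\le\eta. \label{eq:pin}
\end{equation}
Fix this $k$ and write $\varphi_k=\varphi(v)$, suppressing the dependence on $Y_k$. With independent standard Gaussian vectors $g_1,g_2$, define
\[
r'=u^{k+1}+\tau g_1/\sqrt2,\qquad v'=r'+\tau g_2/\sqrt2,\qquad g'=(g_1+g_2)/\sqrt2.
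\]
Given $(\Sigma,Y_k)$, the pairs $(g,v)$ and $(g',v')$ are i.i.d.\ and centered Gaussian.

Replacing $r'$ by $[u^{k+1}]+\tau g_1/\sqrt2$ changes the law of $(\Sigma,Y_k,u,g,r')$ by $o(1)$ in total variation, by~\eqref{eq:round}. Such a change alters the mmse of any $Z$ with $\E\|Z\|^4=O(N^2)$ by $o(1)$. Indeed, projecting an estimator on the ball of radius $s\sqrt N$ costs $O(1/s)$, the normalized loss then has a bounded second moment, and $s$ can grow slowly. The replacement is a function of $Y_{k+1}$ and independent noise. Therefore
\begin{align}
\mmse(g\,|\,v,Y_{k+1})&\le\mmse(g\,|\,v,Y_k,r')+o(1),\label{eq:tv1}\\
\mmse(Z\,|\,Y_{k+1})&\le\mmse(Z\,|\,Y_k,r')+o(1)\label{eq:tv2}
\end{align}
for every function $Z$ of $(\Sigma,Y_k)$ with such a fourth moment. Let $\Phi(v,v')=\E[g\,|\,v,v',Y_k]$. Since $v'$ is a noisy version of $r'$, equations \eqref{eq:pin} and \eqref{eq:tv1} and orthogonality give
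\begin{equation}
\nn{\Phi(v,v')-\varphi(v)}\le\eta+o(1). \label{eq:Phi}
\end{equation}

\textbf{Step 2: the estimator is nearly linear.} Put $v_\pm=(v\pm v')/\sqrt2$ and $g_+=(g+g')/\sqrt2$. The tuple $(g_+,v_+,v_-,Y_k)$ has the law of $(g,v,v',Y_k)$, and $(v_+,v_-)$ generates the same $\sigma$-field as $(v,v')$. Computing $\E[g_+\,|\,v,v',Y_k]$ in two ways gives
\[
\Phi(v_+,v_-)=\big(\Phi(v,v')+\Phi(v',v)\big)/\sqrt2 .
\]
By \eqref{eq:Phi},
\begin{equation}
\nn{\varphi(v_+)-(\varphi(v)+\varphi(v'))/\sqrt2}\le(1+\sqrt2)\eta+o(1). \label{eq:add}
\end{equation}
The function $\varphi$ is odd, by symmetry. Given $(\Sigma,Y_k)$, expand it in Hermite components $\varphi=\sum_{d\text{ odd}}\varphi^{(d)}$ for the measure $\cN(0,\Sigma+\tau^2I)$. Average the expression in \eqref{eq:add} over $v'$. By Mehler's formula the result is $\sum_d(2^{-d/2}-2^{-1/2})\varphi^{(d)}(v)$. For $d\ge3$ the coefficient has modulus at least $2^{-3/2}$. Writing $\varphi^{(1)}(v)=Lv$, where the matrix $L$ is a function of $(\Sigma,Y_k)$, we obtain
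\begin{equation}
\nn{\varphi(v)-Lv}\le7\eta+o(1). \label{eq:lin}
\end{equation}

\textbf{Step 3: one sample reveals the matrix.} The matrix
\[
\widehat L=\frac{\sqrt2}{\tau}\,\E_{g_2}\big[\varphi(v')g_2^T\big]
\]
is a function of $(Y_k,r')$, and $\widehat L-L=(\sqrt2/\tau)\,\E_{g_2}[(\varphi(v')-Lv')g_2^T]$. The coordinates of $g_2$ are orthonormal, so Bessel's inequality and \eqref{eq:lin} give $\nn{\widehat L-L}\le7\sqrt2\,\eta/\tau+o(1)$.

Also $\tau^2\|L\|_F^2\le\E[\|\varphi(v)\|^2\,|\,\Sigma,Y_k]$, so $\E\|L\|_F^4=O(N^2)$. By \eqref{eq:tv2}, the bound just proved also holds with $\overline L=\E[L\,|\,Y_{k+1}]$ in place of $\widehat L$. Given $(\Sigma,Y_{k+1})$, the vector $v$ is centered with covariance at most $2I$. Combining this with \eqref{eq:pin} and \eqref{eq:lin},
\begin{equation}
\nn{\varphi_{k+1}-\overline Lv}\le\eta+7\eta+14\eta/\tau+o(1)\le22\eta/\tau+o(1). \label{eq:lin2}
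\end{equation}

\textbf{Step 4: a linear score forces Gaussianity.} Let $T=Y_{k+1}$ and $V=\E[\Sigma|T]+\tau^2I\preceq2I$. The score of $\law(v|T)$ is $-\varphi_{k+1}/\tau$, and the score of $\cN(0,V)$ is $-V^{-1}v$. Because $\E[gv^T|T]=\tau I$, the best linear approximation to $\varphi_{k+1}$ given $T$ is $\tau V^{-1}v$. Hence \eqref{eq:lin2} bounds the mean relative Fisher information of the two laws by $N(22\eta/\tau^2+o(1))^2$.

By the Gaussian logarithmic Sobolev and transport inequalities~\cite{Gross,Tal}, $W_2^2$ is at most $\|V\|^2$ times the relative Fisher information. Removing the added noise from both laws costs at most $2\tau\sqrt N$ in $W_2$. The root mean square of the distance in the theorem is thus at most
\[
\big(2\tau+44\eta/\tau^2+o(1)\big)\sqrt N=\big(46J^{-1/6}+o(1)\big)\sqrt N .
\]
We used at most $J$ samples. Now let $J$ grow slowly with $N$.
\end{proof}

\subsubsection{Optimality at Every Memory Size}

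\begin{theorem}\label{thm:kalman}
Assume (A1)--(A3). For every sequence of filters there is a sequence of quantized Kalman filters such that, in each batch, the size of the SI is larger by at most $O(N\log^2N)$ nats and the MSE is larger by at most $o(1)$.
\end{theorem}

The proof needs one more fact: being close to a Gaussian survives a noisy measurement.

\begin{lemma}\label{lem:stab}
Let $Q=\cN(m,C)$ with $C\preceq I$, and let $P$ be a law with $W_2^2(P,Q)=\omega N$. Let $y=Ax+z$, with $A$ fixed, independent $z\sim\cN(0,\sigma^2I)$ and $\sigma>0$. Denote by $P_y,Q_y$ the posteriors of $x$ for the two priors. If $x\sim P$ and $0<\tau\le(1+\|A\|^2/\sigma^2)^{-1}$, then
\[
\E\,W_2^2(P_y,Q_y)\le15N(\omega/\tau^2+\tau^2).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:kalman}]
We first enlarge the SI of the given filter. By induction we construct a finite label $T_b$ from $(T_{b-1},A_b,y^b)$ and fresh randomness. It determines $S_b$ and a vector $m_b$. With the matrices defined by \eqref{eq:K}--\eqref{eq:C}, it satisfies
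\begin{equation}
\E\,W_2^2\big(\law(x^{b+1}|T_b),\cN(m_b,C_b)\big)=o(N). \label{eq:ind}
\end{equation}
Call two random laws \emph{close} if their mean squared $W_2$ distance is $o(N)$. For $b=0$, \eqref{eq:ind} holds with $m_0=0$.

Let $\Theta$ consist of $(T_{b-1},A_b,y^b)$ and the randomness used by the filter in batch $b$. Put $\widehat m=m_{b-1}+K_b(y^b-A_bm_{b-1})$. Then $\law(x^b|\Theta)$ is close to $\cN(\widehat m,\Gamma_b)$. For $b=1$ the two laws are equal. For $b\ge2$, apply Lemma~\ref{lem:stab} given $(T_{b-1},A_b)$ with $\tau=\tau_0/(1+\|A_b\|^2/\sigma_b^2)$, average using (A3), and let $\tau_0\to0$ slowly. The square root of the total variance is $1$-Lipschitz for $W_2$, so
\begin{equation}
\E\|\widehat x^b-x^b\|^2\ge\E\tr\operatorname{Cov}(x^b|\Theta)\ge\E\tr\Gamma_b-o(N). \label{eq:lower}
\end{equation}

Closeness also gives $\E\|\widehat m-\E[x^b|\Theta]\|^2=o(N)$, so $\|\widehat m\|^2/N$ is uniformly integrable. Set $m_b=[\rho\widehat m]$. By (A1) and \eqref{eq:round}, $\law(x^{b+1}|\Theta)$ is close to $\cN(m_b,\Sigma_b)$. Apply Theorem~\ref{thm:gauss} with $S=(S_b,m_b)$ and $\Sigma=\Sigma_b$, drawing the samples with fresh randomness, and call the result $T_b$. By joint convexity of $W_2^2$, $\law(x^{b+1}|T_b)$ is close to $\law(m_b+u\,|\,T_b)$. By Theorem~\ref{thm:gauss}, the latter is close to $\cN(m_b,C_b)$. This proves \eqref{eq:ind}. The size of $T_b$ exceeds that of $S_b$ by $O(N\log^2N)$.

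It remains to remove the dependence of the labels on the measurements. Run a new chain of labels, in which label $b$ is drawn from the kernel $\law(T_b\,|\,T_{b-1},A_b)$ of the chain above. In both chains $A_b$ is independent of the previous label. By induction, $(T_{b-1},A_b,T_b)$ has the same law in both, and hence so do $C_b$ and $\Gamma_b$. The new chain defines a quantized Kalman filter. Lemma~\ref{lem:err} and \eqref{eq:lower} complete the proof.
\end{proof}

\section{Two-Batch Model}\label{sec:two}

We now compute the optimal error for one hand-off of SI. We add the following assumption.

\smallskip\noindent
\textbf{(A4)} $B=2$, the entries of $A_b$ are i.i.d.\ $\cN(0,1/M_b)$, and $M_b/N\to\delta_b\in(0,\infty)$.
\smallskip

Write $\sigma=\sigma_2$, $\delta=\delta_2$ and $\Sigma=\Sigma_1$. The law of $\Sigma$ is invariant under orthogonal conjugation. Its spectral distribution converges in probability to a law $\mu$ on $[0,1]$. This is the image of the Marchenko--Pastur limit of $A_1^TA_1$ under
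\[
s\mapsto1-\rho^2+\rho^2\,\frac{\sigma_1^2}{\sigma_1^2+s},\qquad\text{with }0/0=1.
\]

\subsection{The Optimal Error for Two Batches}

We use three published results. The first two concern the spherical integral, also called the Harish-Chandra--Itzykson--Zuber integral.

\textbf{(F1)} (Guionnet and Zeitouni~\cite{GZ}.) Let $H_N,D_N$ be symmetric matrices with bounded norms whose spectral distributions converge to $\pi$ and $\mu$. For a Haar orthogonal matrix $O$, the limit
\[
\cI_\mu(\pi)=\lim_{N\to\infty}\frac1{N^2}\log\E\exp\Big(\frac N2\tr H_NOD_NO^T\Big)
\]
exists and depends only on $(\pi,\mu)$.

\textbf{(F2)} (Belinschi, Guionnet and Huang~\cite{BGH}.) If $\gamma\sim\pi$ and $f$ is Lipschitz, then $\epsilon\mapsto\cI_\mu(\law(\gamma+\epsilon f(\gamma)))$ is differentiable at $\epsilon=0$.

\textbf{(F3)} (Silverstein and Bai~\cite{SB}; Tse and Hanly~\cite{TH}.) For deterministic $0\preceq C\preceq I$, let $f_C(t)=N^{-1}\tr[tC(C+tI)^{-1}]$, and let $t_C>0$ solve $t=\sigma^2+f_C(t)/\delta$. If $\Gamma_2$ is computed from $C_1=C$, then $\E\tr\Gamma_2/N=\delta(t_C-\sigma^2)+o(1)$. The usual statement is for converging spectra. By compactness it holds uniformly in $C$.

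\smallskip
For a law $\nu$ on $[0,1]$ and $\ell\sim\nu$, put $\Lambda_\nu(\beta)=\cI_\mu(\law(-\beta\ell^2))$. For $R\ge0$ define
\begin{equation}
\cE_R(\nu)=\sup_{\beta>0}\Big\{-\frac2\beta\big(\Lambda_\nu(\beta)+R\big)\Big\},\qquad
\Psi_R(t)=\min_\nu\Big\{\cE_R(\nu)+t\int(1-\ell)^2\,d\nu\Big\}. \label{eq:Psi}
\end{equation}
From the definition, $-\beta/2\le\Lambda_\nu(\beta)\le0$ and $|\Lambda_\nu(\beta)-\Lambda_{\nu'}(\beta)|\le\beta W_1(\nu,\nu')$. Thus $\cE_R(\nu)\in[0,1]$ is $2$-Lipschitz in $\nu$, and the minimum is attained. It is also convex and nonincreasing in $R$, and so continuous for $R>0$. The function $\Psi_R$ is concave with values in $[0,1]$. Hence $(\sigma^2+\Psi_R(t)/\delta)/t$ decreases strictly and continuously from $\infty$ to $0$.

\begin{theorem}\label{thm:exact}
Assume (A1)--(A4) and let $R>0$. The infimum of the MSE in batch 2, over all filters whose SI $S_1$ has size at most $RN^2$, converges to
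\[
D(R)=\Psi_R(\lambda_R^2),
\]
where $\lambda_R^2$ is the unique positive solution of
\begin{equation}
\lambda^2=\sigma^2+\frac1\delta\,\Psi_R(\lambda^2). \label{eq:SE}
\end{equation}
\end{theorem}

The formula has a simple reading. Let $a$ be the signal plus white noise of variance $t$, and consider the denoiser $L\widetilde x+(I-L)a$. Its squared error is $\tr L^2\Sigma+t\tr(I-L)^2$. The second term depends only on the spectrum $\nu$ of $L$. The $RN^2$ nats are spent on turning the eigenvectors of $L$ to make the first term small, and $N\cE_R(\nu)$ is how small it can be made. The next lemma makes this precise. We write $\nu_L$ for the spectral distribution of $L$.

\begin{lemma}\label{lem:code}
Let $R,\epsilon>0$. A codebook is a deterministic set of matrices $0\preceq L\preceq I$.

(a) For any codebooks with at most $e^{(R+o(1))N^2}$ elements, with probability tending to one, every element satisfies $\tr L^2\Sigma/N\ge\cE_R(\nu_L)-\epsilon$.

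(b) For each $\nu$ there are $R'<R$ and codebooks with at most $e^{R'N^2}$ elements, all with the same spectrum $\nu_L\to\nu$, such that with probability tending to one some element satisfies $\tr L^2\Sigma/N\le\cE_R(\nu)+\epsilon$.
\end{lemma}

\subsection{Derivation of the Optimal Error}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Completing the square gives
\begin{equation}
f_C(t)=\min_{0\preceq L\preceq I}\frac1N\big\{\tr L^2C+t\tr(I-L)^2\big\},\quad\text{attained at }L=t(C+tI)^{-1}. \label{eq:f}
\end{equation}
By Lemma~\ref{lem:err} and (F3), a quantized Kalman filter with label $T$ and $C=\E[\Sigma|T]$ has MSE $\delta(\E t_C-\sigma^2)+o(1)$ in batch 2. Note that $\sigma^2\le t_C\le\sigma^2+1/\delta$.

\textbf{Lower bound.} By Theorem~\ref{thm:kalman} it suffices to consider such a filter, with $T$ taking at most $e^{(R+o(1))N^2}$ values. The matrices $L_T=t_C(C+t_CI)^{-1}$ form a codebook. Lemma~\ref{lem:code}(a) gives
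\[
\E\big(\cE_R(\nu_{L_T})-\tr L_T^2\Sigma/N\big)_+\to0 .
\]
By Jensen's inequality given $T$, the same holds with $C$ in place of $\Sigma$. Then \eqref{eq:Psi} and \eqref{eq:f} yield $f_C(t_C)\ge\Psi_R(t_C)-o_P(1)$, that is,
\[
t_C\ge\sigma^2+\Psi_R(t_C)/\delta-o_P(1).
\]
By the strict monotonicity noted before the theorem, $t_C\ge\lambda_R^2-o_P(1)$. The MSE is therefore at least $\delta(\lambda_R^2-\sigma^2)-o(1)=D(R)-o(1)$.

\textbf{Upper bound.} Let $\nu$ attain $\Psi_R(\lambda_R^2)$ and take the codebook of Lemma~\ref{lem:code}(b). Let $T$ label the element that minimizes $\tr L^2\Sigma$. For large $N$, the pair $(T,\widetilde x^1)$ has size at most $RN^2$. Jensen's inequality and \eqref{eq:f} show that, with probability tending to one, $f_C(\lambda_R^2)\le\Psi_R(\lambda_R^2)+2\epsilon$. The ratio $f_C(t)/t$ is nonincreasing. So on this event either $t_C\le\lambda_R^2$, or
\[
t_C\le\sigma^2+\frac{t_C}{\lambda_R^2}\Big(\lambda_R^2-\sigma^2+\frac{2\epsilon}\delta\Big).
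\]
In both cases $t_C\le\lambda_R^2/(1-2\epsilon/(\delta\sigma^2))$ for small $\epsilon$. Let $\epsilon\downarrow0$.
\end{proof}

\subsection{Comparison with the State Evolution of AMP-SI}

Let $\bar\mu$ be the mean of $\mu$. In the SE of AMP-SI, an entry of $x^2$ has variance $\bar\mu$ given the final pseudo-data of batch 1. Equation \eqref{eq:SE0} thus reads $\lambda^2=\sigma^2+\delta^{-1}\bar\mu\lambda^2/(\bar\mu+\lambda^2)$. Let $D_{\rm AMP}=\delta(\lambda^2-\sigma^2)$ be the error at its positive solution.

\begin{corollary}
Under (A1)--(A4), $D(R)\to D_{\rm AMP}$ as $R\downarrow0$. If $\mu$ is not a point mass, then $D(R)<D_{\rm AMP}$ for every $R>0$.
\end{corollary}

\begin{proof}
Jensen's inequality and the concentration of Haar measure~\cite[Sec.~4.4]{AGZ} give
\[
0\le\Lambda_\nu(\beta)+\frac{\beta\bar\mu}2\int\ell^2d\nu\le c_0\beta^2
\]
for an absolute constant $c_0$. Hence $\cE_0(\nu)=\bar\mu\int\ell^2d\nu$ and $0\le\cE_0-\cE_R\le4\sqrt{c_0R}$. It follows that $\Psi_R(t)$ converges uniformly to $\Psi_0(t)=\bar\mu t/(\bar\mu+t)$. This proves the first claim.

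Now let $\xi\sim\nu_0$ be uniform on $\{0,1\}$. The projections of rank $\lfloor N/2\rfloor$ have an $\epsilon$-net in operator norm with at most $(3/\epsilon)^{N^2}$ elements. One element is near the projection on the lower half of the spectrum of $\Sigma$. If $\mu$ is not a point mass, Lemma~\ref{lem:code}(a) then gives $\cE_R(\nu_0)<\bar\mu/2=\cE_0(\nu_0)$ for large $R$. By convexity this holds for all $R>0$.

Take $\ell^2=\ell_0^2+s\xi$ with $\ell_0=t/(\bar\mu+t)$ and small $s>0$. Its law has $\cE_R=\bar\mu\ell_0^2+s\cE_R(\nu_0)$. Therefore
\[
\Psi_R(t)\le\Psi_0(t)-s\big(\bar\mu/2-\cE_R(\nu_0)\big)+O(s^2)<\Psi_0(t),
\]
and the solution of \eqref{eq:SE} is strictly smaller than at $R=0$.
\end{proof}

\begin{remark}
The optimal estimate is a fixed point of AMP-SI with the nonseparable denoiser $a\mapsto\widetilde x+C(C+t_CI)^{-1}(a-\widetilde x)$. Its Onsager coefficient is $1-\sigma^2/t_C$. The fixed point equation is then $x-\widetilde x=CA_2^T(y^2-A_2x)/\sigma^2$, which is the Kalman update.
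\end{remark}

\begin{remark}\label{rem:worst}
Up to rounding, a quantized Kalman filter is linear, and its coefficients do not depend on the signals. Its limiting MSE is thus the same for all signals that are independent of the matrices and noise, have the second moments of (A1), and satisfy $\E\|x^b\|^4=O(N^2)$. So $D(R)$ is the minimax error over this class. In particular it is achievable for stationary BDD signals scaled to unit variance, with $\rho$ their correlation between batches.
\end{remark}

\section{Noiseless First Batch}\label{sec:noiseless}

Suppose that $\sigma_1=0$, $\delta_1<1$ and $\rho>0$. Then $\Sigma=\rho^2P+(1-\rho^2)I$, where $P$ is the projection on the kernel of $A_1$. Its relative rank tends to $p=1-\delta_1$.

\subsection{The Optimal Side Information Is a Subspace}

For $a\in(0,1)$ and $h>0$, define
\begin{align}
o_a(h)&=\min_{0<w<1}\Big\{pw+\frac{(hw(1-w)+a-w)^2}{4hw(1-w)}\Big\},\label{eq:o}\\
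\Omega_R(a)&=\inf_{h>0}\frac1h\Big(2R+\int_0^ho_a(s)\,ds\Big),\qquad
\psi_t(c)=\frac{t(1-\rho^2+\rho^2c)}{t+1-\rho^2+\rho^2c}.\nonumber
\end{align}

\begin{theorem}\label{thm:sub}
Assume (A1)--(A4) with $\sigma_1=0$, $\delta_1<1$ and $\rho>0$. For all $R,t>0$, the minimum in \eqref{eq:Psi} is attained by a law with at most two atoms, and
\begin{equation}
\Psi_R(t)=\inf_{0<a<1}\Big\{a\,\psi_t\Big(\frac{\Omega_R(a)}a\Big)+(1-a)\,\psi_t\Big(\frac{p-\Omega_R(a)}{1-a}\Big)\Big\}. \label{eq:explicit}
\end{equation}
Consequently, $D(R)$ is attained by SI that consists of the rounded estimate and the label of one subspace from a codebook.
\end{theorem}

Here $a$ is the relative dimension of the subspace, and $\Omega_R(a)$ is its best normalized overlap with the kernel at rate $R$. The theorem says that nothing is gained by grading directions into three or more levels of reliability. The problem becomes one of quantization on a Grassmann manifold~\cite{DLR}, with the dimension as a free parameter.

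For example, if $p=a=1/2$, then $o_a(h)=1/4+h/16$ for $h\le2$ and $o_a(h)=1/2-1/(4h)$ for $h\ge2$. Therefore
\[
\Omega_R(1/2)=\begin{cases}\frac14+\frac12\sqrt R,&R\le\frac1{16},\\[2pt] \frac12-\frac18e^{1/2-8R},&R\ge\frac1{16}.\end{cases}
\]
This special overlap agrees with the Coulomb gas calculation of Vivo et al.~\cite{VMB} for the Jacobi ensemble.

Write $\cI$ for the spherical integral associated with $P$. Consider $\pi$ with distinct atoms $\gamma_1,\dots,\gamma_m$ of masses $a_j>0$. For fixed masses, $\cI$ is convex in $(\gamma_1,\dots,\gamma_m)$. By (F2) it is therefore continuously differentiable where the atoms are distinct. Put $c_j=(2/a_j)\,\partial\cI/\partial\gamma_j$ and
\[
Q_\gamma(s)=s^2-s+\sum_ja_j\frac{s-c_j}{\gamma-\gamma_j}.
\]
A \emph{gap} is an open interval between consecutive atoms.

\begin{lemma}\label{lem:loop}
We have $\sum_ja_jc_j=p$. There is a nondecreasing function $c:\R\to[0,1]$ such that $c(\gamma_j)=c_j$, and $Q_\gamma(c(\gamma))=0$ whenever $\gamma$ is not an atom. Moreover, let $\chi$ be either $c$ itself or a function continuous on the closure of a gap. Then at some $\gamma$ in that gap, the two roots of $Q_\gamma$ are $c(\gamma)$ and $\chi(\gamma)$.
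\end{lemma}

\subsection{Derivation of the Subspace Formula}

\begin{proof}[Proof of Theorem~\ref{thm:sub}]
After rescaling $\beta$, we have $\Psi_R(t)=\min_\nu\sup_{\beta>0}W(\nu,\beta)$, where
\[
W(\nu,\beta)=\int\big[t(1-\ell)^2+(1-\rho^2)\ell^2\big]d\nu-\frac{2\rho^2}\beta\Big(\cI\big(\law(-\beta\ell^2)\big)+R\Big).
\]
Fix $n\ge4$. Let $\nu$ minimize $\max_{1/n\le\beta\le n}W(\nu,\beta)$ over the compact set of laws with at most $n$ atoms. As $n\to\infty$, this maximum converges to the supremum uniformly in $\nu$ by Dini's theorem, and atomic laws are dense. It is thus enough to show that $\nu$ has at most two atoms. Let its atoms be $\ell_1<\dots<\ell_m$, with masses $a_j$, and put $\gamma_j=-\beta\ell_j^2$.

\textbf{Step 1: stationarity.} By convexity of $\cI$, the maximizing values of $\beta$ form an interval along which $\cI$ is affine. A differentiable convex function has a constant gradient on a segment where it is affine. So the $c_j$ are the same for all maximizing $\beta$. The maximum over $\beta$ is therefore differentiable in $\ell_j$, with derivative
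\[
2a_j\big[-t(1-\ell_j)+(1-\rho^2+\rho^2c_j)\ell_j\big].
\]
This is negative at $\ell_j=0$ and nonnegative at $\ell_j=1$, so it vanishes at a minimizer. Hence $\ell_j>0$ and
\[
c_j=\theta/\ell_j-\kappa,\qquad\text{where }\theta=t/\rho^2,\quad\kappa=(t+1-\rho^2)/\rho^2 .
\]

\textbf{Step 2: at most three atoms.} Fix any maximizing $\beta$. For $\ell>0$ let $F(\ell)=Q_{-\beta\ell^2}(\theta/\ell-\kappa)$. By Step 1, $F$ extends smoothly across the atoms, and
\[
\ell F(\ell)=\frac{\theta^2}\ell-\theta(2\kappa+1)+\kappa(\kappa+1)\ell+\frac\theta\beta\sum_j\frac{a_j}{\ell_j(\ell+\ell_j)}.
\]
The right side is strictly convex, so $F$ has at most two zeros. Apply Lemma~\ref{lem:loop} with $\chi(-\beta\ell^2)=\theta/\ell-\kappa$. It shows that $F$ has a zero strictly between any two consecutive atoms. Thus $m\le3$. If $m=3$, then $\ell_2$ lies between the two zeros, and so
\begin{equation}
F(\ell_2)=c_2^2-c_2+\sum_{j=1,3}a_j\frac{c_2-c_j}{\gamma_2-\gamma_j}+\frac{a_2\theta}{2\beta\ell_2^3}<0. \label{eq:neg}
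\end{equation}

\textbf{Step 3: a middle atom is unstable.} Suppose $m=3$. Obtain $\nu_s$ by splitting the middle atom into equal halves at $\ell^2=\ell_2^2\pm s$. This law has $4\le n$ atoms. Let $\beta_\epsilon$ maximize $W(\nu_\epsilon,\cdot)$ on $[1/n,n]$. Along a sequence $\epsilon\downarrow0$, $\beta_\epsilon$ converges to a maximizer $\beta$ for $\nu$, and we use this $\beta$ in \eqref{eq:neg}.

For $0<s\le\epsilon$, apply Lemma~\ref{lem:loop} to $(\nu_s,\beta_\epsilon)$. Denote its values at the two halves by $c^\pm$, at the outer atoms by $c_1',c_3'$, and at the midpoint $\gamma=-\beta_\epsilon\ell_2^2$ by $\bar c$. The equation at the midpoint reads
\begin{equation}
\frac{a_2(c^--c^+)}{2\beta_\epsilon s}=\bar c-\bar c^2-\sum_{j=1,3}a_j\frac{\bar c-c_j'}{\beta_\epsilon(\ell_j^2-\ell_2^2)}. \label{eq:split}
\end{equation}
The right side is bounded, so $c^--c^+=O(s)$. When convex functions converge to a differentiable limit, their gradients converge. Hence $c_j'\to c_j$ and $(c^++c^-)/2\to c_2$ as $\epsilon\downarrow0$, uniformly in $s\le\epsilon$. Since $c^+\le\bar c\le c^-$, also $\bar c\to c_2$. Using \eqref{eq:split} and the expression in \eqref{eq:neg},
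\[
\frac{\partial}{\partial s}W(\nu_s,\beta_\epsilon)
=\frac{a_2}2\Big[\frac t{\sqrt{\ell_2^2-s}}-\frac t{\sqrt{\ell_2^2+s}}+\rho^2(c^+-c^-)\Big]
=s\big[\rho^2\beta F(\ell_2)+o(1)\big]<0 .
\]
Integrating over $s$ gives $W(\nu_\epsilon,\beta_\epsilon)<W(\nu,\beta_\epsilon)$. This contradicts the minimality of $\nu$, so $m\le2$.

\textbf{Step 4: the integral for two atoms.} Let $\pi$ have mass $a$ at $h>0$ and mass $1-a$ at $0$. Put $o=2\,\partial\cI/\partial h$, so that the products $a_jc_j$ are $o$ and $p-o$. At $\gamma=h(1-w)$, with $k=hw(1-w)$, the discriminant of $Q_\gamma$ equals
\[
\frac{(k+a-w)^2}{k^2}+\frac{4(pw-o)}k .
\]
By Lemma~\ref{lem:loop} it is nonnegative for all $w\in(0,1)$. Taking $\chi=c$ shows that it vanishes for some $w$. Hence $o=o_a(h)$ as in \eqref{eq:o}, and $\cI(\pi)=\frac12\int_0^ho_a$.

Now let $\nu$ have mass $a$ at $\ell_1$ and mass $1-a$ at $\ell_2\ge\ell_1$. Shifting all atoms of $\pi$ by $\gamma$ adds $\gamma p/2$ to $\cI$. With $h=\beta(\ell_2^2-\ell_1^2)$, we obtain
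\[
\sup_{\beta>0}W(\nu,\beta)=\int\big[t(1-\ell)^2+(1-\rho^2)\ell^2\big]d\nu+\rho^2\big[\ell_1^2\Omega_R(a)+\ell_2^2(p-\Omega_R(a))\big].
\]
Since $hap/2\le\cI(\pi)\le h\min(a,p)/2$, we have $ap\le\Omega_R(a)\le\min(a,p)$. The unconstrained minimizers of this quadratic therefore satisfy $0\le\ell_1\le\ell_2\le1$, and substituting them gives \eqref{eq:explicit}.

Finally, a symmetric matrix with two prescribed eigenvalues is specified by one eigenspace. So the codebook in the proof of Theorem~\ref{thm:exact} can be taken to be a codebook of subspaces.
\end{proof}

\section{Challenges and Future Work}\label{sec:future}

For Gauss--Markov signals we identified the form of the best SI of any size, and for two batches with Gaussian matrices we found its exact value. Three problems remain.

First, we do not have the exact error for three or more batches. Theorem~\ref{thm:kalman} reduces it to a coding problem for the random matrices $\Sigma_b$ alone, but each encoder then acts on a source that has already been quantized. Second, for sparse signals $D(R)$ is only an upper bound on the optimal error (Remark~\ref{rem:worst}), and we expect the best SI to depend on the estimated support. Third, our encoders search a codebook of exponential size. It would be useful to know how closely efficient sketches, such as low-rank approximations of the covariance, can approach $D(R)$.

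\appendix
\section{Proofs of the Lemmas}

\subsection{Proof of Lemma~\ref{lem:err}}

First omit the rounding, and let $e=x^b-\widetilde x^{b-1}$. Suppose that $\E[ee^T|T_{b-1}]=C_{b-1}$, which holds for $b=1$. The matrix $A_b$ and the fresh randomness are independent of $(e,T_{b-1})$, so the same identity holds given $(T_{b-1},A_b,T_b)$. Under this conditioning, $x^b-\widehat x^b=(I-K_bA_b)e-K_bz^b$ has second moment matrix $\Gamma_b$, and $x^{b+1}-\rho\widehat x^b$ has second moment matrix $\Sigma_b$. Averaging given $T_b$ continues the induction. Without rounding, the MSE is thus exactly $\E\tr\Gamma_b/N$.

Next, $\sigma_b\|K_b\|\le1$ and $\|K_1A_1\|\le1$. By (A3) and induction, $\E\|\widehat x^b\|^4=O(N^2)$. By \eqref{eq:round}, each rounding has mean squared error $o(N)$. A later batch $b$ multiplies this by at most $\E(1+\|A_b\|/\sigma_b)^2=O(1)$. \qed

\subsection{Proof of Lemma~\ref{lem:stab}}

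Let $h=\|A\|/\sigma$, so that $\tau\le1$, $\tau h\le1/2$ and $\tau h^2\le1$. Realize the measurement as $y=Ax'+z'$, where $x'=x+\tau g$, with independent $g\sim\cN(0,I)$ and $z'\sim\cN(0,\sigma^2I-\tau^2AA^T)$. Let $P',Q'$ be the two priors of $x'$, and let $P_y',Q_y'$ be its posteriors.

By convexity of relative entropy, $\mathrm{KL}(P'\|Q')\le\omega N/(2\tau^2)$. By the chain rule, the same bound holds for $\E\,\mathrm{KL}(P_y'\|Q_y')$. The Gaussian law $Q_y'$ has covariance at most $2I$, so Talagrand's inequality~\cite{Tal} gives $\E W_2^2(P_y',Q_y')\le2\omega N/\tau^2$. Coupling $x$ with $x'$ gives $\E W_2^2(P_y,P_y')\le\tau^2N$.

Under the prior $Q$, the posterior of $g$ has covariance at most $I$ and mean $\tau A^T(ACA^T+\sigma^2I)^{-1}(y-Am)$. Under $P$ we have $\E\|x-m\|^2\le2(1+\omega)N$. So this mean has expected squared norm at most $\tau^2(2h^4(1+\omega)+h^2)N\le(3+2\omega)N$. Hence $\E W_2^2(Q_y,Q_y')\le\tau^2(4+2\omega)N$. The triangle inequality completes the proof. \qed

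\subsection{Proof of Lemma~\ref{lem:code}}

Condition on the eigenvalues of $\Sigma$. By passing to subsequences, we may assume that their distribution converges to $\mu$. The eigenvectors remain Haar distributed. Write $X_L=\tr L^2\Sigma/N$.

(a) Take a finite $\epsilon$-net $\{\nu_i\}$ of the laws on $[0,1]$ for $W_1$. Choose $\beta_i>0$ that attains the supremum defining $\cE_R(\nu_i)$ to within $\epsilon$. If $W_1(\nu_L,\nu_i)\le\epsilon$, then (F1) gives, uniformly in $L$,
\[
\E e^{-\beta_iN^2X_L/2}\le\exp\big(N^2(\Lambda_{\nu_i}(\beta_i)+\beta_i\epsilon+o(1))\big).
\]
Markov's inequality yields
\[
\Pr\big(X_L\le\cE_R(\nu_i)-4\epsilon\big)\le\exp\big(-N^2(R+\beta_i\epsilon/2-o(1))\big).
\]
Take a union bound and use $\cE_R(\nu_L)\le\cE_R(\nu_i)+2\epsilon$. This proves (a) with $6\epsilon$ in place of $\epsilon$.

(b) Choose $0<R_0<R'<R$ with $\cE_{R_0}(\nu)\le\cE_R(\nu)+\epsilon/3$. By (F2), the convex function $\Lambda=\Lambda_\nu$ is continuously differentiable on $(0,\infty)$. Put
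\[
e(\beta)=-2\Lambda'(\beta),\qquad J(\beta)=\beta\Lambda'(\beta)-\Lambda(\beta).
\]
Then $J$ is continuous and nonnegative, $J(0+)=0$, and
\[
e(\beta)=-\frac2\beta\big(\Lambda(\beta)+J(\beta)\big)\le\cE_{R_0}(\nu)+\frac2\beta\big(R_0-J(\beta)\big).
\]
Either $J(\beta)=R_0$ for some $\beta$, or $J<R_0$ everywhere and we may take $\beta$ large. In both cases there is $\beta$ with $J(\beta)\le R_0$ and $e(\beta)\le\cE_{R_0}(\nu)+\epsilon/3$.

Fix $\Sigma$, and let $L$ be a Haar rotation of a diagonal matrix whose spectrum tends to $\nu$. Under the tilt $e^{-\beta N^2X_L/2}$, differentiability of $\Lambda$ and Chernoff's bound give $X_L\to e(\beta)$ in probability. Undoing the tilt,
\[
\Pr\big(X_L\le e(\beta)+\epsilon/3\big)\ge\exp\big(-N^2(J(\beta)+o(1))\big).
\]
Among $\lfloor e^{R'N^2}\rfloor$ independent copies of $L$, one therefore satisfies $X_L\le\cE_R(\nu)+\epsilon$ with probability tending to one. Averaging over $\Sigma$, including its eigenvalues, shows that some deterministic codebook has the same property. \qed

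\subsection{Proof of Lemma~\ref{lem:loop}}

Let $H$ be diagonal, with first entry $\gamma$ and with $n_j$ further entries equal to $\gamma_j$, where $n_j/N\to a_j$. Let $\langle\cdot\rangle$ denote expectation for a Haar projection $P$ tilted by $\exp(\frac N2\tr HP)$.

For $i\ne k$, an infinitesimal rotation in the $(i,k)$ plane changes $P_{ik}$, $P_{ii}$ and $P_{kk}$ at the rates $P_{kk}-P_{ii}$, $2P_{ik}$ and $-2P_{ik}$. Invariance of Haar measure, applied to $P_{ik}\exp(\frac N2\tr HP)$, gives
\[
N(H_{ii}-H_{kk})\langle P_{ik}^2\rangle=\langle P_{ii}\rangle-\langle P_{kk}\rangle .
\]
Put $c_N(\gamma)=\langle P_{11}\rangle\in[0,1]$, so that $c_N'=\frac N2(\langle P_{11}^2\rangle-c_N^2)\ge0$. Let $c_{N,j}(\gamma)$ be the common value of $\langle P_{kk}\rangle$ on block $j$. The identity $P_{11}=\sum_kP_{1k}^2$ becomes
\begin{equation}
c_N=c_N^2+\frac2Nc_N'+\sum_j\frac{n_j}N\,\frac{c_N-c_{N,j}}{\gamma-\gamma_j}. \label{eq:ric}
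\end{equation}

For each fixed $\gamma$, the normalized log-partition function is convex in $(\gamma_1,\dots,\gamma_m)$ and converges to $\cI$. Hence $c_{N,j}(\gamma)\to c_j$. Taking the trace of $P$ gives $\sum_ja_jc_j=p$.

By Helly's theorem, a subsequence of $c_N$ converges almost everywhere to a right-continuous nondecreasing function $c$. The integral of $2c_N'/N$ is at most $2/N$. Integrating \eqref{eq:ric} over compact intervals that avoid the atoms therefore shows that $Q_\gamma(c(\gamma))=0$ almost everywhere. By right-continuity this holds at every $\gamma$ that is not an atom. Since $c$ is bounded, the equation forces $c(\gamma)\to c_j$ as $\gamma\to\gamma_j$.

The roots of $Q_\gamma$ sum to $1-G(\gamma)$, where $G(\gamma)=\sum_ja_j/(\gamma-\gamma_j)$. Consider $\chi+c+G-1$ on a gap. It tends to $+\infty$ at the left end and to $-\infty$ at the right end. It is the sum of a continuous function and a nondecreasing function, so it has no downward jumps. It thus vanishes at the supremum of the set where it is nonnegative. At that point $\chi(\gamma)$ is the second root of $Q_\gamma$. \qed

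\end{document}
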